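# The Approximability of Multi-Stage Adaptive Seeding Is a Power of log\* n

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seeding spends part of a budget on users who can be reached now, in order to gain access to more influential users later. With two stages and independent realizations, a constant-factor approximation is known even when users have different costs. We study the problem with $d$ stages, a single hard budget, and realizations described by an arbitrary scenario tree.

For every fixed $d\ge2$ we determine its approximability up to a constant factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time on $n$ nodes is
$$\Theta\big((\log^* n)^{-(d-2)}\big).$$
The algorithm applies to all monotone submodular functions, and the hardness holds for an additive function on a forest. Thus constant factors survive arbitrary correlations but end at two stages, and each further stage costs exactly one iterated logarithm. For unit costs we show that the threshold is $2^{-\Theta(d)}$, with hardness even for independent realizations.

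## 1 Introduction

Influence maximization asks which users of a social network should be recruited to start a large cascade [6, 14]. In the standard diffusion models the expected size of the cascade is a monotone submodular function of the recruited set. The problem is therefore well understood when every user can be approached directly.

**Adaptive seeding.** Often only a few users can be approached. Seeman and Singer [20] proposed paying some of them to invite their friends, observing which friends respond, and spending the remaining money on those. The model isolates a basic feature of planning under uncertainty: today's purchases determine what may be on offer tomorrow, and both are paid from one budget.

**Heterogeneous costs.** Rubinstein, Seeman and Singer [19] allowed users to have different costs. They identified two obstacles, the layered structure and the interaction of costs with probabilities. The first makes it NP-hard to beat $1-e^{-(1-1/e)}$. They overcame the second with a constant-factor approximation.

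**More stages.** Friends have friends of their own, and their responses need not be independent. For stochastic covering problems, good guarantees persist under arbitrary distributions and any fixed number of stages [10, 21]. It is natural to ask whether the same is true here.

*How well can adaptive seeding be approximated when one budget must last for several stages?*

### 1.1 The difficulty in sharing a budget

**Money left over.** With two stages, the budget is divided before anything is observed. With three, the policy decides how much to spend in the second stage after seeing a realization. This decision determines which expensive third-stage nodes remain affordable. Spending plans of different orders of magnitude exclude one another, so the amount spent can act as a label in a constraint satisfaction problem.

**Hedging.** Suppose a policy does not know which of $L$ orders of magnitude it will want next. It can prepare for all of them by spending $L$ times more now. This is harmless if the next stage turns out to be $L$ times more expensive anyway, so it spoils only the lowest $\log L$ options. One hedge therefore serves the range from $\log L$ to $L$, and about $\log^* n$ such ranges cover all options. Our algorithm guesses a range for each of the $d-2$ intermediate stages. Our lower bound shows that the loss from each guess is unavoidable.

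### 1.2 Our results

**Tight lower bound.** For each $d\ge3$, it is NP-hard to obtain a ratio better than $O((\log^* n)^{-(d-2)})$, even for $f(T)=|T|$ (Theorem 3.1). In particular, three stages admit no constant factor.

**Matching algorithm for monotone submodular functions.** We obtain the ratio $2^{-O(d)}(\log^* n)^{-(d-2)}$ for arbitrary costs, without ever exceeding the budget (Theorem 5.6). If a small fraction $\epsilon$ of overspending is tolerated, the threshold becomes $\Theta((\log^*(1/\epsilon))^{-(d-2)})$ (Theorem 5.7).

**Small costs.** When costs are equal, or small relative to the budget, we obtain $2^{-O(d)}$ (Theorem 5.2). An exponential loss is necessary even with unit costs and independent realizations (Theorem 6.2).

**Independent realizations.** When the input lists independent probabilities in place of a scenario tree, the ratios of Theorems 5.2 and 5.6 hold for choosing the first-stage set and for estimating the optimum (Theorem 6.1). The $\log^*$ lower bound does use correlations. We leave open whether independence permits a constant factor for arbitrary costs and $d\ge3$. We do not improve the known two-stage constants for independent realizations.

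### 1.3 The multi-stage model

We take the network to be layered and collect influence from the last layer, as in [19]. With scenario trees this loses no generality. To unroll a general network, put two copies of each user in each layer: one that recruits the user at the usual cost, and a free one that records an earlier recruitment.

A scenario tree lists the possible histories of the environment. It can express, for example, that a whole community becomes interested in a product at once. The policy sees the history so far, and must respect the budget in every history.

### 1.4 Related work

The closest work is [19], which gives a ratio of about $0.0259$ for two stages with independent realizations. For unit costs in that model, Badanidiyuru et al. [1] obtain $(1-1/e)^2$, and Horel and Singer [13] give scalable methods. Pan et al. [16] study multi-round recruitment as a stochastic control problem with random referral capacities. We know of no earlier approximation threshold for adaptive seeding with three or more stages.

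**Hardness of approximation.** Asymmetric $k$-center has approximation factor $\Theta(\log^* n)$ [17, 5]. We know of no earlier natural problem whose threshold is a higher power of $\log^* n$. Composing hard instances layer by layer follows [19] and Halperin and Krauthgamer [11]. Our reduction encodes labels by amounts of money, and combines Label Cover instances whose parameters grow as a tower.

**Stochastic optimization.** The multi-stage algorithms of [10, 21] minimize expected cost, and their early decisions do not restrict which actions are available later. Our lower bound relies on both a hard budget and such restrictions.

**Submodular maximization and rounding.** Our relaxation uses path variables with conditional packing constraints, as in [2], and our rounding builds on Garg, Konjevod and Ravi [8]. Bounding a submodular function by sampled marginals appears in [4]. Cutting-plane algorithms for submodular objectives are developed in [3] and, with recursive rounding, by Rohwedder and Zenklusen [18]. Lemma 4.4 adapts that approach. Treating expensive nodes separately follows [19]. The new ingredient is the hedging over adaptively chosen spending levels.

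## 2 Preliminaries

An instance has $n\ge2$ nodes in nonempty layers $V_1,\dots,V_d$, with edges between consecutive layers. For $S\subseteq V_i$, let $\mathcal N(S)$ be its neighbors in $V_{i+1}$. We are given nonnegative rational costs $c(v)$, a budget $B$, and a value oracle for a monotone submodular function $f$ on $V_d$. All set functions vanish on $\emptyset$. We write $f(A\mid A')=f(A\cup A')-f(A')$.

The *scenario tree* $\Omega$ is given explicitly. Its root has depth $1$ and its leaves have depth $d$. A scenario $\omega$ of depth $i$ has ancestors $\omega_1,\dots,\omega_i=\omega$ and a set $R_\omega\subseteq V_i$ of *realized* nodes. Each leaf has a probability $p_\omega$. Our algorithms never use that these sum to one.

A *policy* selects a set $S_\omega\subseteq R_\omega$ in each scenario, with $S_{\omega_i}\subseteq\mathcal N(S_{\omega_{i-1}})$ for $i\ge2$. Its cost up to a scenario $\omega$ of depth $i$ is $C(\omega)=\sum_{h\le i}c(S_{\omega_h})$. It is *feasible* if $C(\omega)\le B$ for all $\omega$. Its value is
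$$\sum_{\text{leaves }\omega}p_\omega f(S_\omega),$$
and $\mathrm{OPT}$ is the largest value of a feasible policy. Given a policy, we fix for each selected node beyond the first layer one selected neighbor in the preceding stage. Following these choices back to $V_1$ gives the node's *lineage*.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Then $\log^*x$ is the least $h$ with $\mathrm{tow}(h)\ge x$. We write $a^+=\max\{a,0\}$ and use $0/0=0$.

An algorithm is *efficient* if its running time is $n^{O(d)}$ times a polynomial in the input length, including the bit length of oracle values. Our algorithms are randomized and achieve their ratios with probability at least $2/3$. On an explicit tree we can evaluate any policy, so we amplify this probability by repetition whenever needed.

## 3 The Lower Bound

**Theorem 3.1.** *For every $d\ge3$ there is a constant $c_d$ such that it is NP-hard to distinguish $d$-stage instances with $\mathrm{OPT}=1$ from those with $\mathrm{OPT}\le c_d(\log^*n)^{-(d-2)}$. This holds even when $f(T)=|T|$ and the graph is a forest.*

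A Label Cover instance is a bipartite multigraph without isolated vertices, with an alphabet for each side. Each edge $e=(u,w)$ carries a possibly partial map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $w$. The *value* is the largest fraction of edges that a labeling satisfies.

**Theorem 3.2 (Moshkovitz and Raz [15]).** *There is a constant $c_0$ with the following property. Given a 3SAT formula of size $N$ and $\delta\in[1/N,1/2]$, one can construct a Label Cover instance with alphabets of size at most $Q=2^{(1/\delta)^{c_0}}$, in time polynomial in $N$ and $Q$. Its value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

We use the standard consequence for lists of labels.

**Lemma 3.3.** *Suppose the value is at most $\delta$. Give each left vertex a label $a(u)$ and each right vertex a list $A(w)$, with $\mathbf E|A(w)|\le\lambda$ for a uniformly random edge $e=(u,w)$. Then $\Pr[\pi_e(a(u))\in A(w)]\le2\sqrt{\lambda\delta}$.*

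*Proof.* Let $h=\sqrt{\lambda/\delta}$. At most a $\lambda/h$ fraction of edges have $|A(w)|>h$. Labeling each $w$ randomly from its list shows that at most an $h\delta$ fraction have both $|A(w)|\le h$ and $\pi_e(a(u))\in A(w)$. □

### 3.1 Warmup: three stages

We first describe the idea informally. In the first stage the policy buys labels for right vertices, and a full labeling costs $1$. A random left vertex $u$ is then revealed. The policy may buy pairs $(e,a)$, for edges $e$ at $u$, provided it owns the label $\pi_e(a)$. Finally a random edge $e$ at $u$ is revealed, and each pair $(e,a)$ owned by the policy leads to a prize.

Each label $a$ has its own scale $\sigma(a)$, and the scales are far apart. The pairs with label $a$ cost $\sigma(a)$ in total. Their prizes are affordable only if the earlier spending is not much more than $\sigma(a)$. Hence the policy can make real use of only one label for $u$.

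The policy can still cheat by buying long lists in the first stage. We therefore draw one of $m$ Label Cover instances at random. Each has such small soundness that cheating on it makes the prizes of all earlier instances unaffordable. Any first-stage spending then succeeds on at most one instance. The parameters grow as a tower, which leaves room for $m=\Theta(\log^*N)$.

### 3.2 Tight hardness of approximation

Fix a formula of size $N$. Let $r=d-2$, let $m$ be a sufficiently large integer, and put
$$\eta=m^{-r},\qquad D_0=m^{r+1}.$$

A *game* is a layered graph with a scenario tree. The last layer consists of *prizes*, each with an *allowance*, and all other nodes have positive costs. A policy *wins* if it selects a neighbor of a realized prize whose allowance is at least its total spending. It *weakly wins* if this holds after its first-stage spending is multiplied by $\eta$.

#### The reduction

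We construct games $G_0,\dots,G_r$. The game $G_k$ has $k+2$ layers and allowances in $[D_0,D_k]$, and its first layer is always realized. The game $G_0$ has no randomness. It consists of one node of cost $1$, adjacent to one prize of allowance $D_0$.

To build $G_k$, put $D=T_0=D_{k-1}$ and $M=D/\eta$. For $j=1,\dots,m$ in turn, apply Theorem 3.2 with
$$\delta_j=\frac{\eta^3}{4mT_{j-1}}.$$
Call the result $\mathcal L_j$, with edge set $E_j$ and left alphabet $[q_j]$. Define
$$\sigma(j,a)=M^{q_1+\dots+q_{j-1}+a}\quad(a\in[q_j]),\qquad T_j=D\,\sigma(j,q_j).$$
Finally let $D_k=T_m$.

*First layer.* For each $j$, right vertex $w$ of $\mathcal L_j$, and right label $b$, create a node $(j,w,b)$ of cost $\deg(w)/(m|E_j|)$.

*Later layers.* For each $j$, edge $e=(u,w)\in E_j$, and label $a$ on which $\pi_e$ is defined, place a copy $(j,e,a)$ of $G_{k-1}$ in layers $2,\dots,k+2$. Join its first-layer nodes to $(j,w,\pi_e(a))$. Multiply its costs and allowances by $\sigma(j,a)$. Then divide the costs of its first layer by $\deg(u)$.

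*Scenarios.* Draw $j\in[m]$ uniformly, then $e=(u,w)\in E_j$ uniformly, and independently a history of $G_{k-1}$.

- Stage two reveals $(j,u)$. It realizes the first layers of the copies $(j,e',a)$ with $e'$ incident to $u$.
- Stage $i\ge3$ reveals $e$ and the history of $G_{k-1}$ up to stage $i-1$. It realizes the corresponding nodes in the copies $(j,e,a)$, and no others.

The graph is a forest. Call a node *useful* in a history if a path of realized nodes leads from it to a prize. Every first-layer node $v$ of $G_k$ satisfies
$$\Pr[v\text{ is useful}]\le c(v).\tag{1}$$
This is trivial for $k=0$. For $k\ge1$, the node $(j,w,b)$ is useful only if $j$ and an edge at $w$ are drawn.

#### Completeness

**Lemma 3.4.** *If the formula is satisfiable, some policy for $G_k$ always reaches a realized prize having spent at most a $(k+1)/D_0$ fraction of its allowance.*

*Proof.* The case $k=0$ is immediate. For $k\ge1$, fix a satisfying labeling of each $\mathcal L_j$ and buy all the right labels it uses, at total cost $1$.

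On seeing $(j,u)$, let $a$ be the label of $u$ and $\sigma=\sigma(j,a)$. Make the first move of the policy for $G_{k-1}$ in all $\deg(u)$ copies $(j,e',a)$ with $e'$ at $u$. Together these moves cost $\sigma$ times the original move. Once $e$ is revealed, continue in the copy $(j,e,a)$.

We reach a prize of allowance $\sigma\theta\ge D_0$, having spent at most $1+k\sigma\theta/D_0\le(k+1)\sigma\theta/D_0$. □

#### Soundness

**Lemma 3.5.** *If the formula is unsatisfiable, the largest probability $P_k$ of weakly winning $G_k$ is at most $(4/m)^k$, for $0\le k\le r$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, fix a policy with first-stage set $S_1$ of cost $\beta_1$. Given $(j,u)$, let $S_2$ be its second-stage set and $\beta_2=c(S_2)$. Call a label $a$

- *low* if $D\,\sigma(j,a)<\beta_2$;
- *critical* if $\eta\,\sigma(j,a)<\beta_2\le D\,\sigma(j,a)$;
- *high* if $\beta_2\le\eta\,\sigma(j,a)$.

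Consecutive scales differ by the factor $D/\eta$, so at most one label is critical. Prizes in copies with a low label have allowance below $\beta_2$, and cannot give a weak win.

*High labels.* Condition on $(j,u)$. A node $v\in S_2$ in the copy $(j,e',a)$ is useful only if $e=e'$ and its original is useful in $G_{k-1}$. By (1), this has probability at most $c(v)/\sigma(j,a)$. For a high label this is at most $\eta\,c(v)/\beta_2$. Summing over $S_2$, high labels give a weak win with probability at most $\eta$.

*The critical label.* A weak win through a critical label requires the following event $\mathcal E$, which depends only on $(j,e)$: the critical label $a$ exists, $(j,w,\pi_e(a))\in S_1$, and $\eta\beta_1\le T_j$.

At most one $j$ satisfies $T_{j-1}<\eta\beta_1\le T_j$. For any $j$ with $\eta\beta_1\le T_{j-1}$, the lists $A(w)=\{b:(j,w,b)\in S_1\}$ satisfy
$$\mathbf E|A(w)|\le m\beta_1\le mT_{j-1}/\eta.$$
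The critical label depends only on $(j,u)$, so Lemma 3.3 gives $\Pr[\mathcal E\mid j]\le\eta$ for such $j$. Hence $\Pr[\mathcal E]\le1/m+\eta$.

When the critical label $a$ exists, write $\sigma=\sigma(j,a)$. Let $\beta'$ be the cost in $G_{k-1}$ of the originals of the nodes of $S_2$ lying in the copy $(j,e,a)$. Then $\mathbf E[\beta'\mid j,u]\le\beta_2/\sigma$. By Markov's inequality, the bound $\eta\sigma\beta'\le\beta_2$ fails with probability at most $\eta$.

Fix $(j,e)$ for which both this bound and $\mathcal E$ hold. The selections inside the copy $(j,e,a)$ form a policy for $G_{k-1}$. Let $\beta''$ be that policy's spending after its first stage. A weak win in $G_k$ with a prize of allowance $\sigma\theta$ in this copy implies $\beta_2+\sigma\beta''\le\sigma\theta$. Therefore $\eta\beta'+\beta''\le\theta$, which is a weak win in $G_{k-1}$.

Combining the cases and using $\eta\le m^{-k}$,
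$$P_k\le2\eta+\Big(\frac1m+\eta\Big)P_{k-1}\le\frac2{m^k}+\frac2m\Big(\frac4m\Big)^{k-1}\le\Big(\frac4m\Big)^k.\qquad\square$$

*Proof of Theorem 3.1.* Turn $G_r$ into a seeding instance with $f(T)=|T|$ and $B=2D_r$. A prize of allowance $\theta$ gets cost $B-\theta/2$.

A policy that spends at most $B+D_0/2$ can buy at most one prize. If it buys one, its earlier spending is at most $\theta/2+D_0/2\le\theta$, so it wins the game. For an unsatisfiable formula, such a policy therefore has value at most $(4/m)^r$. For a satisfiable formula, Lemma 3.4 and $D_0\ge2(r+1)$ give $\mathrm{OPT}=1$.

It remains to choose $m$. In any step of the construction, $T=T_{j-1}$ is at least $D_0=m/\eta$. Thus $1/\delta_j\le4T^4$, $M\le T^2$, and $T_j\le T^{3q_j}$. For large $m$, the numbers $1/\delta_j$ and $T_j$ and both alphabet sizes are all at most $2^{2^{2^T}}$. There are $rm$ steps, and $D_0\le\mathrm{tow}(rm)$. So all these parameters are at most $\mathrm{tow}(4rm)$.

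Take $m=\lfloor(\log^*N-2)/(4r)\rfloor$, so that $\mathrm{tow}(4rm)\le\log_2N$. The instance, including its scenario tree, can then be built in time $N^{O(r)}$. Consequently $\log^*n\le\log^*N+O(1)$, and $(4/m)^r=O((\log^*n)^{-r})$. □

## 4 An Algorithm for Graded Instances

We now solve an intermediate problem in which the reward depends on the order of magnitude of the spending. The next section restores the hard budget.

**Graded instances.** A *graded instance* with $k\ge1$ stages has a graph, costs and a scenario tree as before. It also has *levels* $0\le z_1<\dots<z_L$ with $z_{\ell+1}\ge4z_\ell$. Each leaf $\omega$ and $\ell\in[L]$ have a monotone submodular reward $g_{\omega,\ell}$ on $V_k$. We require that $L=1$ or that all nodes of $V_k$ are free.

For a policy that never spends more than $z_L$, let $\ell(\omega)$ be the least $\ell$ with $C(\omega)\le z_\ell$. Let $\mathrm{OPT}_G$ be the maximum of $\sum_{\text{leaves }\omega}g_{\omega,\ell(\omega)}(S_\omega)$ over such policies, attained by $S^*$.

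**Theorem 4.1.** *There is an absolute constant $\gamma>0$ and a randomized algorithm, polynomial in $(nL)^k$ and the input length, with the following guarantee. It returns a policy $S$ and an index $\ell'(\omega)$ for each leaf, such that $C(\omega)\le18z_{\ell'(\omega)}$ at every leaf with $S_\omega\ne\emptyset$. With probability at least $2/3$,*
$$\sum_{\text{leaves }\omega}g_{\omega,\ell'(\omega)}(S_\omega)\ge\gamma^k(1+\log^*L)^{-(k-2)^+}\,\mathrm{OPT}_G.$$

### 4.1 The algorithm

**Profiles.** Let $a_0=0$ and $a_{h+1}=a_h+2^{a_h}$. The integer intervals $[a_h,a_{h+1})$ are called *classes*. The first class is $\{0\}$, and all others have at least two members. A class containing $j$ has at most $2^j$ members. Since $a_{h+1}\ge\mathrm{tow}(h)$, at most $1+\log^*L$ classes meet $\{0,\dots,L-1\}$. We use only those.

A *profile* consists of

- an initial index $\ell_1\in[L]$;
- classes $I_2,\dots,I_k$, with $I_k=\{0\}$ if $k\ge2$;
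- nonnegative integers $\alpha_1,\dots,\alpha_k$ with sum at most $3k$.

A sequence $\ell_1,\dots,\ell_i$ in $[L]$ starting at the initial index is *admissible* if $\ell_h-\ell_{h-1}\in I_h$ for $2\le h\le i$. Put
$$L_i=\min\{|I_i|,L\},\qquad K_i=\prod_{h>i}L_h,\qquad b_i(\ell)=\frac{\alpha_i}{k}K_iz_\ell.$$
Here $b_i(\ell)$ is a budget for stage $i$, and $K_i$ is the factor by which that stage will hedge. Part (a) below says that the hedging is affordable.

**Lemma 4.2.** *(a) Every admissible sequence of length $k$ satisfies $\sum_iK_ib_i(\ell_i)\le3z_{\ell_k}$.*

*(b) There are a profile and a set $\Omega^*$ of leaves on which $S^*$ collects reward*
$$v^*\ge16^{-k}(1+\log^*L)^{-(k-2)^+}\,\mathrm{OPT}_G,$$
*such that for each $\omega\in\Omega^*$ the sequence $\ell(\omega_1),\dots,\ell(\omega_k)$ of $S^*$ is admissible and $c(S^*_{\omega_i})\le b_i(\ell(\omega_i))$ for all $i$.*

*Proof.* For (a), $L_h\le2^{\ell_h-\ell_{h-1}}$ gives $K_i\le2^{\ell_k-\ell_i}$. Hence $K_i^2z_{\ell_i}\le z_{\ell_k}$, and the claim follows from $\sum_i\alpha_i\le3k$.

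For (b), we assign a profile to each leaf $\omega$. Write $\ell_i=\ell(\omega_i)$ and let $I_i$ be the class of $\ell_i-\ell_{i-1}$. The requirement on graded instances ensures $I_k=\{0\}$. Set
$$\alpha_i=\big\lceil k\,c(S^*_{\omega_i})/(K_iz_{\ell_i})\big\rceil.$$

Divide the stages into maximal runs with equal $\ell_i$. Within a run, $K_i$ is constant and the total cost is at most $z_{\ell_i}$. From one run to the preceding run, $K_i$ at least doubles. Therefore $\sum_ic(S^*_{\omega_i})/(K_iz_{\ell_i})\le2$, and $\sum_i\alpha_i\le3k$.

All leaves have the same $\ell_1$. So at most $\binom{4k}{k}(1+\log^*L)^{(k-2)^+}$ profiles occur, and $\binom{4k}k\le16^k$. Take the one whose leaves contribute most. □

**The relaxation.** Fix a profile. A *state* $s$ of depth $i$ is a scenario $\omega$ of depth $i$ together with an admissible sequence $\ell_1,\dots,\ell_i$. States form a tree, in which $s$ has ancestors $s_1,\dots,s_i=s$. Put $b_s=b_i(\ell_i)$. States of depth $k$ are *final*.

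A *chain* of $s$ is a path $P=(v_1,\dots,v_h)$ in the graph, with $0\le h\le i$, such that $v_j\in R_{\omega_j}$ and $c(v_j)\le b_{s_j}$ for all $j$. Write $c(P)=c(v_h)$, let $P^-$ be $P$ without its last node, and write $Q\prec P$ if $Q$ is a proper prefix of $P$.

The state $s$ has a variable $t_s\in[0,1]$, and a variable $x_{s,P}\in[0,1]$ for each chain of length $i$. For a shorter nonempty chain $Q$, the symbol $x_{s,Q}$ means $x_{s_{|Q|},Q}$. The symbol $x_{s,\emptyset}$ means $t_s$. We denote the whole vector by $x$. The constraints are
$$t_{\rm root}=1,\qquad\sum_{\substack{s'\text{ child of }s\\\text{with scenario }\omega'}}t_{s'}\le t_s\qquad\text{for all }s,\omega',\tag{2}$$
$$x_{s,P}\le x_{s,P^-}\qquad\text{for }|P|=i,\tag{3}$$
$$\sum_{P\succ Q,\ |P|=i}c(P)\,x_{s,P}\le b_s\,x_{s,Q}\qquad\text{for }0\le|Q|<i,\tag{4}$$
where $i$ is the depth of $s$.

For the profile of Lemma 4.2(b), define a $0/1$ point $x^*$. Set $t_s=1$ on the states that $S^*$ visits on its way to $\Omega^*$. In these states, set $x_{s,P}=1$ on the lineages of the selected nodes. Constraints (2) and (3) clearly hold. The left side of (4) is at most $b_s$, and it vanishes unless $x^*_{s,Q}=1$. So $x^*$ is feasible.

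**Rounding.** Given a feasible $x$, define for each state $s$ of depth $i\ge2$ and each of its chains $P$ of length $i$
$$\tau_s=\frac12\Big(\frac{t_s}{t_{s_{i-1}}}+\frac1{L_i}\Big),\qquad y_{s,P}=\frac1{4L_i\tau_s}\cdot\frac{x_{s,P}}{x_{s,P^-}}\le\frac{x_{s,P}}{2x_{s,P^-}}.$$
The rounding maintains *tokens*, each of which has a chain as its type.

> **Algorithm 1: HedgedRounding**
>
> 1. Start in the root state. For each chain $P$ of length one, make $K_1$ independent trials. Each creates a token of type $P$ with probability $x_{{\rm root},P}/4$.
> 2. In stage $i=2,\dots,k$, observe the scenario and move to one child state with that scenario, choosing $s$ with probability $\tau_s$. With the remaining probability, stop. Then, for each token of stage $i-1$ and each chain $P$ of $s$ extending its type by one node, independently create a child token of type $P$ with probability $y_{s,P}$.
> 3. In each stage, select the last nodes of the new tokens. In stage $k$, do so only if the total cost $Y$ of all tokens of all stages is at most $18z_{\ell_k}$. A token of type $P$ costs $c(P)$.

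The probabilities of the moves in step 2 sum to at most one, by (2) and because there are at most $L_i$ choices.

### 4.2 Analysis

The moves between states do not depend on the tokens. Given its scenario, a state $s$ of depth $i$ is reached with probability $\bar t_s=\prod_{h=2}^i\tau_{s_h}$. The two terms in $\tau$ give
$$\bar t_s\ge2^{-(i-1)}t_s,\qquad\text{and, for final }s,\qquad\bar t_s\ge2^{-(k-h)}\,\bar t_{s_h}/K_h\quad(1\le h\le k).\tag{5}$$

Condition on reaching a final state $s$, and write $g=g_{\omega,\ell_k}$. The potential tokens form a forest with one independent coin each. A token exists when its coin and those of all its ancestors succeed. By telescoping, the expected number of tokens of type $Q$, with $|Q|=h\ge1$, is
$$\mu_Q=4^{-h}K_h\,x_{s,Q}/\bar t_{s_h}.\tag{6}$$
Let $T$ be the set of last nodes of the stage-$k$ tokens, and let $F_s=\mathbf E\,g(T)$.

We first show that the cost test loses little. We use Harris's inequality [12]: two nonincreasing functions of independent coins have nonnegative covariance.

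**Lemma 4.3.** *The expected reward of HedgedRounding, summed over all leaves, is at least $\frac12\sum_{s\text{ final}}\bar t_sF_s$.*

*Proof.* Fix a final state $s$ and order its potential stage-$k$ tokens. Let $\Delta_\pi$ be the marginal value of the last node of $\pi$, given the last nodes of the earlier existing ones. Then $g(T)=\sum_\pi\mathbf 1[\pi\text{ exists}]\,\Delta_\pi$.

Condition on the existence of $\pi$. The remaining coins are still independent. The tokens of stage $i$ are of three kinds.

- The token on the path to $\pi$ costs at most $b_{s_i}$, by the definition of a chain.
- Tokens whose last common ancestor with $\pi$ lies in stage $h<i$ have expected cost at most $2^{-(i-h)}b_{s_i}$. This follows from the bound on $y$, and from (4) applied to that ancestor's type.
- Tokens with no common ancestor with $\pi$ have expected cost at most $\sum_{|P|=i}c(P)\mu_P\le K_ib_{s_i}$. This follows from (4) with $Q=\emptyset$, (5) and (6).

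The total for stage $i$ is at most $3K_ib_{s_i}$. By Lemma 4.2(a), the conditional expectation of $Y$ is at most $9z_{\ell_k}$. The cost test thus passes with conditional probability at least $1/2$.

Both $\Delta_\pi$ and the indicator of passing are nonincreasing in the remaining coins. Harris's inequality gives
$$\mathbf E\big[\Delta_\pi\mathbf 1[Y\le18z_{\ell_k}]\bigm|\pi\text{ exists}\big]\ge\tfrac12\,\mathbf E[\Delta_\pi\mid\pi\text{ exists}].$$
Multiply by $\bar t_s\Pr[\pi\text{ exists}]$ and sum over $\pi$ and $s$. □

Next we obtain a linear objective from the rounding. For each final state $s$ and each of its chains $Q$, independently sample a set $U_Q$ as follows. If $Q\ne\emptyset$, run the token process along $s$ from a single token of type $Q$, and take the last nodes of the resulting stage-$k$ tokens. Let $U_\emptyset$ be an independent copy of $T$. Define
$$w_{s,Q}=g\Big(U_Q\Bigm|\bigcup_{Q'\prec Q}U_{Q'}\Big),\qquad H(x')=\sum_{s\text{ final}}\ \sum_Qw_{s,Q}\,x'_{s,Q}.$$
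Thus $H$ is a random linear function whose distribution depends on $x$.

**Lemma 4.4.** *(a) For the profile of Lemma 4.2(b), every outcome satisfies $H(x^*)\ge\sum_{\omega\in\Omega^*}g_{\omega,\ell(\omega)}(S^*_\omega)$.*

*(b) $\mathbf E\,H(x)\le(k+1)4^k\sum_{s\text{ final}}\bar t_sF_s$.*

*Proof.* For (a), consider the state $s$ visited by $S^*$ at a leaf $\omega\in\Omega^*$. The chains $Q$ with $x^*_{s,Q}=1$ are closed under prefixes. Add their sets $U_Q$ in order of length. By submodularity, each adds at most $w_{s,Q}$ to the value of the union. The union contains $S^*_\omega$, because for a chain of length $k$ the set $U_Q$ consists of its last node. All other terms of $H(x^*)$ are nonnegative.

For (b), fix $s$ and put $\mu_\emptyset=1$. We claim that for each $0\le h\le k$,
$$\sum_{|Q|=h}\mu_Q\,\mathbf E\,w_{s,Q}\le F_s.\tag{7}$$
For $h=0$ this is an equality. Otherwise, for a token $\pi$ of stage $h$, let $T_\pi$ be the set of last nodes of the stage-$k$ tokens in its subtree. Let $T_{-\pi}$ be the corresponding set for all other stage-$k$ tokens. Submodularity gives
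$$g(T)\ge\sum_\pi\mathbf 1[\pi\text{ exists}]\ g(T_\pi\mid T_{-\pi}).$$

Condition on the existence of $\pi$, of type $Q$. Then $T_\pi$ is distributed as $U_Q$. Group the other stage-$k$ tokens by the type $Q'\prec Q$ of their last common ancestor with $\pi$, taking $Q'=\emptyset$ if there is none. These groups and $T_\pi$ depend on disjoint sets of coins. The group of $Q'$ is generated like $U_{Q'}$ with one branch omitted.

We can therefore couple the sets so that $T_\pi=U_Q$ and $T_{-\pi}\subseteq\bigcup_{Q'\prec Q}U_{Q'}$. The conditional expectation of $g(T_\pi\mid T_{-\pi})$ is then at least $\mathbf E\,w_{s,Q}$, which proves (7).

Finally, (5) and (6) give $\bar t_s\mu_Q\ge4^{-k}x_{s,Q}$ for every chain, including the empty one. Multiply (7) by $\bar t_s$ and sum over $h$ and $s$. □

We use the ellipsoid method in the following form [9]. It queries a number of points polynomial in the dimension and in a given bound on the encoding length of inequalities. If every query is answered by a violated inequality within that bound, then the answers have no common solution.

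*Proof of Theorem 4.1.* Assume $\mathrm{OPT}_G>0$. Then $v^*$ is within a factor $n|\Omega|$ of some singleton reward $g_{\omega,\ell}(\{v\})$. We can thus enumerate all profiles and polynomially many numbers $\theta$, and return the best policy found. Consider the profile of Lemma 4.2(b) and a guess with $v^*/2\le\theta\le v^*$.

Replace every reward $g$ by $\min\{g,\theta\}$, which is again monotone submodular. Lemma 4.4(a) then gives $H(x^*)\ge\theta$ for every outcome of $H$.

Run the ellipsoid method. If a query $x$ violates the relaxation, return a violated constraint. Otherwise draw $\nu$ independent functions $H$ at $x$. If one has $H(x)<\theta$, return the inequality $H\ge\theta$. If none does, accept $x$.

Since $x^*$ satisfies every returned inequality, some query is accepted. A query with $\Pr[H(x)\ge\theta]<1/2$ is accepted with probability at most $2^{-\nu}$. Taking $\nu$ logarithmic in the number of queries, the accepted point has $\mathbf E\,H(x)\ge\theta/2$ with probability at least $5/6$. By Lemmas 4.3 and 4.4(b), its rounding has expected truncated reward at least $\theta/(4(k+1)4^k)$.

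Running the rounding down the entire scenario tree yields an explicit policy, whose truncated reward is at most $|\Omega|\theta$. The best of $2^{O(k)}|\Omega|$ runs therefore attains half the expectation with probability at least $5/6$. The bound on $v^*$ completes the proof. □

## 5 Feasible Policies

Theorem 4.1 loses a constant factor in cost. We make room for this loss by thinning the optimal policy.

**Lemma 5.1.** *(a) Nodes of cost at most $\xi$ each, and at most $h\xi$ in total for a positive integer $h$, can be partitioned into at most $2h$ parts of cost at most $\xi$.*

*(b) Suppose each set $S_\omega$ of a policy is partitioned into possibly empty parts numbered $1,\dots,h$. Then there are $j_1,\dots,j_d$ and a policy with at least an $h^{-d}$ fraction of the value that selects, in each scenario of depth $i$, a subset of part $j_i$.*

*Proof.* For (a), start with singletons and merge two parts whenever their union costs at most $\xi$. At the end, all parts but at most one cost more than $\xi/2$.

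For (b), each sequence $j_1,\dots,j_d$ defines a policy that keeps the nodes whose lineages run through those parts. These $h^d$ policies partition every last-stage set, and $f$ is subadditive. □

To *prune* a policy to a set of leaves is to cancel its selections in all scenarios that are not ancestors of those leaves. After pruning, the cost along any path is at most the largest cost of a retained leaf.

### 5.1 A special case: small costs

**Theorem 5.2.** *If every node costs at most $B/(144d)$, or all costs are equal, there is an efficient $2^{-O(d)}$-approximation.*

*Proof.* Suppose first that costs are small. Apply Lemma 5.1(a) to each set of an optimal policy, with $\xi=(c(S_\omega)+B/d)/144$. By part (b), some policy has value at least $288^{-d}\,\mathrm{OPT}$ and always spends at most $B/72$.

Apply Theorem 4.1 with the single level $z_1=B/72$ and rewards $p_\omega f$. Prune its output to the leaves with nonempty selections. The result is feasible and has value at least $(\gamma/288)^d\,\mathrm{OPT}$.

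If costs are equal but not small, a feasible policy selects fewer than $144d$ nodes along any path. Dynamic programming over the scenario, the last selected set and the remaining budget is then efficient and exact. □

### 5.2 The general case: arbitrary costs

A single expensive node cannot be thinned. However, a stage that selects only one node can be paid for exactly, and the problem starts afresh from that node.

**Definition 5.3.** *For $J\subseteq[d]$, a policy is $J$-thin if it selects at most one node in each scenario with depth in $J$, and every leaf $\omega$ satisfies*
$$\sum_{i\in J}c(S_{\omega_i})+72\sum_{i\notin J}c(S_{\omega_i})\le B.$$

Let $\mathrm{OPT}_J$ be the largest value of a $J$-thin policy.

**Lemma 5.4.** $\max_J\mathrm{OPT}_J\ge216^{-d}\,\mathrm{OPT}$.

*Proof.* In each set $S_\omega$ of an optimal policy, fewer than $72$ nodes cost more than $\xi=c(S_\omega)/72$. Make them singleton parts with numbers in $1,\dots,72$. By Lemma 5.1(a), the other nodes fit in parts of cost at most $\xi$ with numbers in $73,\dots,216$. Apply Lemma 5.1(b) and let $J=\{i:j_i\le72\}$. □

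As levels we take $0$ and all integer powers of $4$ that lie in $[c(v),4n\,c(v))$ for some node $v$. There are $L=O(n\log n)$ of them. For any set of nodes of total cost $C$, its most expensive node shows that some level lies in $[C,4C]$. Put $\Lambda=1+\log^*L=O(\log^*n)$. These levels stay fixed throughout the following recursion.

**Lemma 5.5.** *For every $J$, we can efficiently find a feasible policy of value at least $\gamma^d\Lambda^{-(d-2)^+}\,\mathrm{OPT}_J$.*

*Proof.* We use induction on $d$. If $J=\emptyset$, apply Theorem 4.1 with the single level $B/72$, as in Theorem 5.2.

Otherwise let $k=\min J$ and $J'=\{i-k:i\in J,\ i>k\}$. For each scenario $\omega$ of depth $k$, node $v\in V_k$ and index $\ell$, put
$$B'=B-18z_\ell-c(v),$$
and define a number $\phi(\omega,v,\ell)$ as follows.

- If $B'<0$, it is $0$.
- If $B'\ge0$ and $k=d$, it is $p_\omega f(\{v\})$.
- Otherwise, for each child $\omega'$ of $\omega$, recursively solve the instance rooted at $\omega'$, with initial nodes $R_{\omega'}\cap\mathcal N(v)$, budget $B'$ and set $J'$. Keep the original leaf weights, and let $\phi$ be the sum of the values obtained.

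Form a graded instance on the first $k$ layers, making $V_k$ free. Its rewards are the monotone submodular functions
$$g_{\omega,\ell}(T)=\max_{v\in T}\phi(\omega,v,\ell).$$

Apply Theorem 4.1 and prune to the depth-$k$ scenarios with positive reward. In each of them, select only a node $v$ attaining the maximum, and continue with its stored policies. The spending is at most $18z_\ell+c(v)+B'=B$, where $\ell=\ell'(\omega)$. So the policy is feasible, and its value equals the graded reward.

It remains to bound $\mathrm{OPT}_G$. Consider the best $J$-thin policy. Suppose that in a scenario $\omega$ of depth $k$ it selects $v$, having spent $C$ in the earlier stages. In the graded instance its level satisfies $z_\ell\le4C$, so
$$B'\ge B-72C-c(v)\ge0.$$
Its continuations are therefore $J'$-thin for the budget $B'$. By induction, $\phi(\omega,v,\ell)$ is at least a $\gamma^{d-k}\Lambda^{-(d-k-2)^+}$ fraction of the value it collects in the subtree of $\omega$. Summing over $\omega$,
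$$\mathrm{OPT}_G\ge\gamma^{d-k}\Lambda^{-(d-k-2)^+}\,\mathrm{OPT}_J.$$
The ratio now follows from Theorem 4.1, since $(k-2)^++(d-k-2)^+\le(d-2)^+$.

Each recursive call is identified by a scenario and at most $d$ pairs $(v,\ell)$. There are thus $|\Omega|\,n^{O(d)}$ calls, and we amplify each enough for a union bound. □

Trying all $J$ and applying Lemma 5.4 gives the upper bound matching Theorem 3.1.

**Theorem 5.6.** *For every $d\ge2$, there is an efficient $2^{-O(d)}(\log^*n)^{-(d-2)}$-approximation for $d$-stage adaptive seeding with arbitrary costs and any monotone submodular function.*

### 5.3 Slightly exceeding the budget

**Theorem 5.7.** *Fix $d\ge3$. For every sufficiently small constant $\epsilon>0$, one can efficiently find a policy that spends at most $(1+\epsilon)B$ and has value $\Omega((\log^*(1/\epsilon))^{-(d-2)})\,\mathrm{OPT}$. Improving this by more than a factor depending only on $d$ is NP-hard.*

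*Proof.* We may assume $B>0$. Let $\zeta=\epsilon B/(18d)$. In Lemma 5.5, use the levels $\zeta,4\zeta,16\zeta,\dots$ up to the first that is at least $B$. Then $L=O(\log(d/\epsilon))$, and the level of any cost $C\le B$ is at most $4C+\zeta$. Use $B'=B-18(z_\ell-\zeta)-c(v)$. The analysis of the value is unchanged, and each of the at most $d$ nested calls overspends by at most $18\zeta$.

For hardness, take $m=\lfloor(\log^*(1/\epsilon)-1)/(4r)\rfloor$ in the proof of Theorem 3.1. Then $D_r\le1/\epsilon$, so $\epsilon B\le2\le D_0/2$. That proof already allows this much overspending. □

## 6 Independent Realizations

We return to the input model of [19]. The first layer is available, and every other node $v$ is realized independently with a given probability $p_v>0$. The optimal value at stage $i$, with accessible set $A$ and remaining budget $b$, is
$$\mathrm{val}_i(A,b)=\max_{S\subseteq A,\ c(S)\le b}\mathrm{cont}_i\big(S,\,b-c(S)\big).$$
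Here $\mathrm{cont}_d(S,b)=f(S)$. For $i<d$, $\mathrm{cont}_i(S,b)=\mathbf E\,\mathrm{val}_{i+1}(\mathcal N(S)\cap R,b)$, where $R$ is the realized subset of $V_{i+1}$. Backward induction shows that these functions are monotone in both arguments and subadditive in the first.

As in [19], we measure a first-stage set by its optimal continuation. The scenario tree is now exponentially large, and rare events may carry all of the value. We handle both problems by importance sampling.

**Theorem 6.1.** *Let $\rho$ be the ratio of Theorem 5.6, or that of Theorem 5.2 when it applies. In the independent model, we can efficiently compute an affordable set $S\subseteq V_1$ and a number $\hat v$ with*
$$\tfrac14\rho\,\mathrm{OPT}\le\hat v\le\mathrm{cont}_1\big(S,\,B-c(S)\big).$$

*Proof.* To sample layer $i\ge2$, choose $v\in V_i$ uniformly and draw $R$ conditioned on $v\in R$. Give the sample the weight
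$$\lambda(R)=|V_i|\Big/\sum_{u\in R}p_u^{-1}.$$
For nonempty $R$, this is the ratio of its true probability to its sampling probability.

Let $h$ be monotone and subadditive, with $h(\emptyset)=0$ and true mean $\mu$. Then $\lambda(R)h(R)$ has mean $\mu$. Monotonicity gives $h(\{u\})\le\mu/p_u$, so subadditivity gives $\lambda(R)h(R)\le n\mu$.

We need to estimate at most $4^n$ functions per layer, namely $R\mapsto\mathrm{val}_i(\mathcal N(S)\cap R,b)$ where $B-b$ is the cost of a set of nodes. By Hoeffding's inequality, $m=O(d^2n^3)$ samples per layer estimate all their means within a factor $1\pm1/(4d)$, with probability at least $9/10$.

Form the scenario tree consisting of all sequences of one sample per layer. Give each leaf the product of the numbers $\lambda(R)/m$ along its path. By backward induction, the optimal continuation value of every first-stage set in this tree is within a factor $2$ of its true value.

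Run our algorithm on this tree. Return its first-stage set, and let $\hat v$ be half the value it obtains. □

Repeating this procedure in every stage gives a policy all of whose decisions are efficient. The losses multiply, giving an expected ratio of $2^{-O(d^2)}(\log^*n)^{-(d-1)(d-2)/2}$ in general and $2^{-O(d^2)}$ for unit costs.

Finally, independence does not remove the exponential dependence on $d$.

**Theorem 6.2.** *For every fixed $d\ge2$, even with unit costs and independent realizations, it is NP-hard to approximate $\mathrm{OPT}$ with ratio better than $2\cdot0.8^{\lfloor d/2\rfloor/5}$.*

*Proof.* By Feige [7], it is NP-hard to distinguish set systems in which some $k$ sets cover the universe $U$ from those in which any $k$ sets cover at most $0.64|U|$ elements.

Let $d=2r$. Each odd layer is a copy of the family of sets and is always realized. Each even layer is a copy of $U$, with probabilities $p=1/(2r|U|)$. Join each set to its elements in the next layer, and each element to all sets in the next layer. Let $B=r(k+1)$ and $f(T)=\min\{1,|T|\}$.

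If a cover exists, select it in every odd stage and select one realized element in every even stage. This succeeds with probability at least
$$(p|U|)^r(1-p|U|)^r\ge\tfrac12(p|U|)^r.$$

In the other case, let $\psi(j)$ be the largest fraction of $U$ covered by at most $j$ sets. A successful run buys at least $r$ elements, and hence at most $rk$ sets. After selecting $j$ sets, it can continue with probability at most $p|U|\psi(j)$. Backward induction on the rounds gives
$$\mathrm{OPT}\le(p|U|)^r\max_{k_1+\dots+k_r\le rk}\ \prod_i\psi(k_i).$$
At least $r/5$ indices have $k_i\le5k/4$. For each of them, $\psi(k_i)\le\frac54\psi(k)\le0.8$. This gives the claimed gap.

For odd $d$, add an initial layer with one node adjacent to all sets of the next layer, and increase the budget by one. □

## References

[1] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, and Y. Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. In *SODA*, 2016.

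[2] M. Bateni, M. Charikar, and V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *STOC*, 2009.

[3] N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

[5] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM*, 52(4):538–551, 2005.

[6] P. Domingos and M. Richardson. Mining the network value of customers. In *KDD*, 2001.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[8] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

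[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *APPROX*, 2005.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[13] T. Horel and Y. Singer. Scalable methods for adaptively seeding a social network. In *WWW*, 2015.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[15] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[16] Y. Pan, D. Choo, H. Wang, M. Tambe, A. van Heerden, and C. Johnson. Adaptive multi-round allocation with stochastic arrivals. arXiv:2605.12111, 2026.

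[17] R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*, 27(2), 1998.

[18] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[19] A. Rubinstein, L. Seeman, and Y. Singer. Approximability of adaptive seeding under knapsack constraints. In *EC*, 2015.

[20] L. Seeman and Y. Singer. Adaptive seeding in social networks. In *FOCS*, 2013.

[21] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4), 2012.
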